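\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\title{\LARGE \bf Exact Conditions for Propagation Stability of Linear Network Synchronization Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\jw}{\mathrm{j}\omega}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions are obtained for propagation stability of identical linear subsystems coupled on an arbitrary weighted digraph. For single-input single-output (SISO) subsystems, a synchronizing network with $N$ nodes is propagation stable if and only if at most $N(N-1)$ explicit linear matrix inequality problems are feasible. The proof shows that the S-procedure is lossless for the scalar finite-horizon energy comparisons involved. For multivariable subsystems, an exact condition with state-dependent multipliers is given. The state dependence cannot be removed in general, and the decision problem is coNP-hard when the subsystem model is part of the input. For SISO subsystems on undirected graphs, the known unit-gain criterion is also relaxed to an explicit condition on the subsystem transfer function. As an example, exact damping thresholds are found for damped double integrators on uniformly weighted trees and distance-regular graphs.
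\end{abstract}

\section{Introduction}

Whether a network of coupled systems synchronizes can be decided from the subsystem model and the spectrum of the graph Laplacian \cite{pecora}. This analysis does not say where the energy of a local disturbance goes. In a power grid or a vehicle formation, a forced oscillation may be larger far from its origin than near it, even though the synchronous state is stable.

For cascades, such amplification is the subject of string stability \cite{swaroop}, and versions of that concept for other graphs were proposed in \cite{studli}. Length-independent amplification bounds are available for mass chains \cite{yamamoto,pates}, and criteria for leader--follower consensus protocols were recently studied in \cite{anubi}. On general graphs, Sarker and Roy \cite{sarker} showed that the responses of a scalar discrete-time consensus model do not grow across cutsets. Roy, Sarker, and Xue \cite{roy} then formulated {\em propagation stability} for general linear subsystems. Their main theorem states that a synchronizing network is propagation stable if a local closed loop at every node has gain at most one. They also observed that, for SISO subsystems, the gain bound is needed at nodes with one incoming edge. At other nodes it is only sufficient, and to our knowledge no exact condition has been given.

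This article supplies exact conditions. There are three contributions:

1) For SISO subsystems on any digraph, propagation stability of a synchronizing network is shown to be equivalent to the feasibility of at most $N(N-1)$ linear matrix inequality (LMI) problems, and also to a unit-gain factorization condition (Theorem \ref{th:siso}).

2) For multi-input multi-output (MIMO) subsystems, the LMIs are shown to become exact when their solutions may depend on the terminal state (Theorem \ref{th:mimo}). This dependence is sometimes needed, and the decision problem is coNP-hard when the subsystem dimensions may grow (Theorem \ref{th:hard}).

3) For SISO subsystems on connected undirected or reversible graphs, the criterion of \cite{roy} is relaxed to another explicit one (Theorem \ref{th:rev}). For the planar subsystems studied in \cite{roy}, exact damping thresholds follow on uniformly weighted trees and distance-regular graphs. On stars and complete graphs, they are smaller than the earlier requirement by a factor $\sqrt{N-1}$.

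The first result is a losslessness statement for the S-procedure. For time-invariant forms on an infinite horizon, losslessness is due to Megretski and Treil \cite{mt} (see also \cite{khong}), and is proved by running two inputs far apart in time. That argument does not apply directly here, since two truncated responses must end at the same instant. We instead merge the inputs through a causal filter matched to the response at one node. The filter comes from outer factorization. Related uses of Hardy-space factorization appear in interpolation and corona theory \cite{sarason,trent}.

Section II fixes the model, and Section III recalls the definition and reduces it to local comparisons. Section IV contains the four theorems, and Section V treats the planar example.

\section{Model}

Following \cite{roy}, the subsystems $i=1,\dots,N$ have states $x_i\in\mathbb R^n$ and outputs $y_i\in\mathbb R^m$, with
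\begin{equation}
\dot x_i=Ax_i+B\Big(\sum_{j\ne i}a_{ij}(y_j-y_i)+w_i\Big),\quad y_i=Cx_i. \label{eq:model}
\end{equation}
The weights $a_{ij}\ge0$ include the global coupling strength. At the source $s$ the input $w_s=w$ is the disturbance, and $w_i=0$ elsewhere. The digraph $\Gamma$ has an edge from $j$ to $i$ when $a_{ij}>0$. Its weighted in-degrees are $k_i=\sum_{j\neq i} a_{ij}$, and its Laplacian is $L$. The network is called {\em synchronizing} if the manifold $x_1=\dots=x_N$ is asymptotically stable when $w=0$.

All responses start from rest. For a fixed source, (\ref{eq:model}) may therefore be restricted to its reachable subspace. This gives
\begin{equation}
\dot x=\bar Ax+\bar Bw,\qquad y_i=\bar C_ix, \label{eq:reach}
\end{equation}
with $(\bar A,\bar B)$ controllable and $x\in\mathbb R^\nu$, $\nu\le nN$. We write
\[
Q_i=\bar C_i^\top\bar C_i,\qquad G_i(z)=\bar C_i(zI-\bar A)^{-1}\bar B,
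\]
suppressing the dependence on $s$. The subsystem transfer matrix is $W(z)=C(zI-A)^{-1}B$.

The Euclidean norm is $|\cdot|$, and the norm of $L^2[0,T]$ is $\|\cdot\|_T$. A transfer matrix $F$ is called a {\em contraction} if, on $\mathrm{Re}\,z>0$, it is analytic, real for real $z$, and of spectral norm at most one. It then acts causally on real signals, and $\|Fu\|_T\le\|u\|_T$ for every $T$.

\section{Propagation Stability Definition}

Let $E_i(T)=\|y_i\|_T^2$. A set ${\cal V}_C$ is a {\em separating cutset} for $s$, with far side ${\cal V}_B$, if the two sets are disjoint, $s\notin{\cal V}_B$, and every edge into ${\cal V}_B$ starts in ${\cal V}_B\cup{\cal V}_C$. As in \cite{roy}, the cutset may contain $s$. In particular, $\{s\}$ separates the source from all other vertices. A maximum over the empty set is taken to be zero.

\begin{definition}
The source $s$ is {\bf attenuated} if
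\begin{equation}
E_b(T)\le\max_{c\in{\cal V}_C}E_c(T) \label{eq:cut}
\end{equation}
for every separating cutset, $b\in{\cal V}_B$, disturbance $w$, and $T>0$. The network is {\bf propagation stable} \cite{roy} if it is synchronizing and every source is attenuated.
\end{definition}

We allow all $w\in L^2[0,T]$. The energies are continuous in $w$ and step functions are dense, so this gives the same notion as the Dirichlet class used in \cite{roy}.

The definition may involve exponentially many cutsets. Comparing each vertex only with its neighbors is not enough, because adjacent vertices with identical energies would certify each other. Such vertices are therefore grouped. Call $i$ and $j$ {\em twins} if $Q_i=Q_j$.

\begin{definition}
Fix $s$. Keep the vertices reachable from $s$ in $\Gamma$, and among them keep only the edges joining twins. A {\bf cell} is a strongly connected component of this graph that does not contain $s$. The {\bf entrance} $\partial K$ of a cell $K$ consists of the vertices that are reachable from $s$ in $\Gamma-K$ and have an edge into $K$.
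\end{definition}

Each source has at most $N-1$ cells, and each entrance is nonempty. The vertices of a cell have a common energy $E_K$.

\begin{lemma}\label{le:cell}
The source $s$ is attenuated if and only if, for every cell $K$ and all $w$ and $T$,
\begin{equation}
E_K(T)\le\max_{c\in\partial K}E_c(T). \label{eq:cell}
\end{equation}
\end{lemma}

\begin{proof}
The set $\partial K$ is a separating cutset whose far side consists of all vertices not reachable from $s$ in $\Gamma-K$, including those of $K$. Hence (\ref{eq:cell}) is necessary.

For sufficiency, first suppose that $E_i(T)=E_j(T)$ for one $T$ and all $w$. Delaying the input gives equality at all shorter horizons. Differentiation then gives $x(T)^\top(Q_i-Q_j)x(T)=0$, so $Q_i=Q_j$ by controllability. Thus, for non-twins, $E_i(T)-E_j(T)$ is a nonzero continuous quadratic form in $w$, and its zero set is closed and nowhere dense.

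Now let (\ref{eq:cut}) fail. After a small perturbation of $w$, it still fails and only twins have equal energies. Let ${\cal M}$ be the set of energy maximizers in ${\cal V}_B$. Its vertices are mutual twins, and they are reachable from $s$ because their energy is positive. Every in-neighbor of ${\cal M}$ outside ${\cal M}$ lies in ${\cal V}_B\cup{\cal V}_C$ and has smaller energy. Choose a strongly connected component $K$ of the subgraph induced by ${\cal M}$ that receives no edge from ${\cal M}\setminus K$. All outside in-neighbors of $K$ have smaller energy. Therefore $K$ is a cell, and it violates (\ref{eq:cell}).
\end{proof}

\section{Propagation Stability Analysis}

Fix a source, a vertex $b$, a nonempty vertex set ${\cal C}$, and a probability vector $\lambda=(\lambda_c)_{c\in{\cal C}}$. The results are phrased in terms of three conditions.

{\bf (E)} For all $w$ and $T$,
\[
E_b(T)\le\sum_{c\in{\cal C}}\lambda_cE_c(T).
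\]

{\bf (L)} There is a symmetric $P\succeq0$ such that
\begin{equation}
P\bar B=0,\qquad \bar A^\top P+P\bar A\preceq\sum_{c\in{\cal C}}\lambda_cQ_c-Q_b. \label{eq:lmi}
\end{equation}

{\bf (F)} There is a rational contraction $F=[F_c]_{c\in{\cal C}}$, written as a block row, such that
\[
G_b=\sum_{c\in{\cal C}}\sqrt{\lambda_c}\,F_cG_c .
\]

A condition is said to hold {\em at a cell} $K$ when $b\in K$ and ${\cal C}=\partial K$. Note that (L) is an LMI jointly in $\lambda$ and $P$. The main result is the following.

\begin{theorem}\label{th:siso}
Consider a synchronizing network with SISO subsystems on an arbitrary digraph. It is propagation stable if and only if, for every source and every cell, (L) holds at that cell for some probability vector $\lambda$. The same is true with (E) or (F) in place of (L).
\end{theorem}

Three lemmas are used. The first two are classical in substance, and hold for any $m$. Lemma \ref{le:store} is the required-supply construction of Willems \cite{willems}. Lemma \ref{le:equiv} is a form of Leech's factorization theorem \cite{leech}, proved by the lurking-isometry method (see \cite{terhorst}). Proofs are included because $\bar A$ need not be Hurwitz and the inequalities are not strict.

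It is convenient to shift the final time to zero. An {\em experiment} is a compactly supported $L^2$ input on $(-\infty,0]$, applied from rest. A {\em loop} is an experiment with $x(0)=0$. If a loop is shifted so that it ends before another experiment begins, the energies of the two add and the terminal state is unchanged. We call this {\em prepending} the loop.

\begin{lemma}\label{le:store}
Let $Q$ be symmetric, and suppose that $J(w)=\int_{-\infty}^0x^\top Qx\,dt$ is nonnegative on loops. Then
\[
\inf\{J(w):x(0)=\xi\}=\xi^\top P\xi\quad\text{for all }\xi,
\]
where $P$ is symmetric, $P\bar B=0$, and $\bar A^\top P+P\bar A\preceq Q$.
\end{lemma}

\begin{proof}
Appending a fixed input that steers $\xi$ to zero turns any experiment ending at $\xi$ into a loop. Hence the infimum is finite. Choose experiments $w_\xi$ that end at $\xi$ and depend linearly on $\xi$. With $J(\cdot,\cdot)$ denoting the associated bilinear form, the infimum equals
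\[
J(w_\xi)+\inf_{v\ \mathrm{loop}}\big(2J(w_\xi,v)+J(v)\big).
\]
The last term is minus the squared dual norm of the functional $J(w_\xi,\cdot)$ on the space of loops, equipped with the semi-inner product $J$. It is therefore quadratic in $\xi$, which gives $P$.

Extending nearly optimal experiments shows that $x^\top Px$ grows by at most $\int x^\top Qx\,dt$ along any trajectory. Differentiating along a trajectory with constant input $u$ gives $2\xi^\top P(\bar A\xi+\bar Bu)\le\xi^\top Q\xi$ for all $\xi$ and $u$. Both matrix relations follow.
\end{proof}

\begin{lemma}\label{le:equiv}
For each fixed $\lambda$, the conditions (E), (L), and (F) are equivalent.
\end{lemma}

\begin{proof}
If (E) holds, apply Lemma \ref{le:store} with $Q=\sum_c\lambda_cQ_c-Q_b$. The infimum is nonnegative, so (L) holds. Also, (F) implies (E), since a contraction does not increase truncated norms.

Assume (L). Let $R=(P/2)^{1/2}$, so that $R\bar B=0$. Let $\bar C_\lambda$ and $G_\lambda$ be obtained by stacking the blocks $\sqrt{\lambda_c}\bar C_c$ and $\sqrt{\lambda_c}G_c$. The inequality in (\ref{eq:lmi}) says that, for every $\xi$,
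\[
|R(I+\bar A)\xi|^2+|\bar C_b\xi|^2\le|R(I-\bar A)\xi|^2+|\bar C_\lambda\xi|^2 .
\]
Hence a real matrix $U$ of norm at most one satisfies
\[
\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}
\begin{bmatrix}R(I-\bar A)\\ \bar C_\lambda\end{bmatrix}
=\begin{bmatrix}R(I+\bar A)\\ \bar C_b\end{bmatrix}.
\]
Multiply on the right by $X=(zI-\bar A)^{-1}\bar B$, use $R\bar AX=zRX$, and eliminate $RX$. With $\zeta=(1-z)/(1+z)$, the result is $G_b=FG_\lambda$, where
\[
F=U_{22}+\zeta U_{21}(I-\zeta U_{11})^{-1}U_{12}.
\]
For $\mathrm{Re}\,z>0$ we have $|\zeta|<1$, so $F$ is analytic there. Given $v$, put $p=(I-\zeta U_{11})^{-1}U_{12}v$. Then $U$ maps $(\zeta p,v)$ to $(p,Fv)$, and so $|Fv|\le|v|$.
\end{proof}

The next lemma is the central step, and the only one that needs scalar outputs.

\begin{lemma}\label{le:merge}
Let $m=1$, and fix $b$ and $T$. For any two disturbances $w',w''$, with energies $E_i',E_i''$, there is a single disturbance $w$ such that
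\begin{align*}
E_b(T)&=E_b'(T)+E_b''(T),\\
E_i(T)&\le E_i'(T)+E_i''(T)\quad\text{for all }i.
\end{align*}
\end{lemma}

\begin{proof}
Let $f=(y_b',y_b'')^\top$ on $[0,T]$, and $f=0$ elsewhere. If $f=0$, take $w=0$. Otherwise let $g$ be the Laplace transform of $t\mapsto f(T-t)$. It is a nonzero column with entries in the Hardy space $H^2$ of the right half plane.

We use two standard facts \cite[Ch.~II]{garnett}. First, a nonnegative $L^2$ function on the imaginary axis whose logarithm is integrable against $(1+\omega^2)^{-1}$ is the modulus of an outer $H^2$ function. The modulus of any nonzero $H^2$ function has this property, and hence so does $|g|$. Second, the quotient of an $H^2$ function by an outer function lies in $H^\infty$ if its boundary values are bounded.

Let $\chi$ be the scalar outer function with $|\chi(\jw)|=|g(\jw)|$ a.e.\ and $\chi(1)>0$. It is real on the real axis, since $|g(\jw)|$ is even. The row
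\[
\Psi=[\Psi_1\ \ \Psi_2]=g^\top/\chi
\]
has boundary norm one, and is thus a contraction.

The Fourier transform of $f$ is $e^{-\jw T}\overline{g(\jw)}$. That of $\Psi f$ is therefore
\[
e^{-\jw T}\,|g(\jw)|^2/\chi(\jw)=e^{-\jw T}\,\overline{\chi(\jw)}.
\]
Since $\chi\in H^2$, the signal $\Psi f$ vanishes for $t>T$. By causality it also vanishes for $t<0$. Parseval's theorem now gives $\|\Psi f\|_T=\|f\|_T$.

Set $w=\Psi_1w'+\Psi_2w''$. Scalar causal time-invariant filters commute with the network dynamics, so $y_i=\Psi_1y_i'+\Psi_2y_i''$ on $[0,T]$ for every $i$. The inequality follows because $\Psi$ is a contraction, and equality at $b$ was just shown.
\end{proof}

{\em Proof of Theorem \ref{th:siso}:}
Condition (E) at a cell implies (\ref{eq:cell}). By Lemmas \ref{le:cell} and \ref{le:equiv}, only the converse implication remains. Assume (\ref{eq:cell}), and take $b\in K$. Let ${\cal U}$ be the set of $v\in\mathbb R^{\partial K}$ for which some $w$ and $T$ give
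\[
v_c\ge E_c(T)-E_b(T)\quad\text{for all }c\in\partial K .
\]
Scaling $w$ shows that ${\cal U}$ is closed under positive multiples. Two horizons can be made equal by delaying one input, so Lemma \ref{le:merge} shows that ${\cal U}$ is closed under addition. Thus ${\cal U}$ is convex. By (\ref{eq:cell}), it is disjoint from the open negative orthant. Separation gives a probability vector $\lambda$ with $\lambda^\top v\ge0$ on ${\cal U}$, which is (E). \hfill$\blacksquare$

\medskip
The criterion of \cite{roy} asks that each local loop $H_i=k_iW(I+k_iW)^{-1}$, understood to be stable, have gain at most one. Its proof uses the identity $G_i=H_i\sum_j(a_{ij}/k_i)G_j$. This is a factorization of type (F) over the in-neighbors, with the particular choices $\lambda_j=a_{ij}/k_i$ and $F_j=\sqrt{\lambda_j}H_i$. Theorem \ref{th:siso} shows that unit-gain factorizations account for {\em every} propagation stable SISO network, once twins are grouped and the weights and filters are left free.

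The test consists of at most $N(N-1)$ non-strict LMI problems, with matrices of order at most $nN$. The proof did not use that the subsystems are identical, so the same test decides attenuation for heterogeneous SISO subsystems.

\subsection{MIMO Case: State-Dependent Characterization}

For vector outputs, convexity is still available among experiments that share a terminal state.

\begin{theorem}\label{th:mimo}
A synchronizing network, with any $m$ and any digraph, is propagation stable if and only if the following holds. For every source, every cell, and every $\xi\in\mathbb R^\nu$, there are a probability vector $\lambda$ and a symmetric $P$ that satisfy (\ref{eq:lmi}) at that cell and $\xi^\top P\xi\ge0$.
\end{theorem}

\begin{proof}
For sufficiency, take $\lambda$ and $P$ for $\xi=x(T)$. Integrating (\ref{eq:lmi}) gives $\sum_c\lambda_cE_c(T)-E_b(T)\ge\xi^\top P\xi\ge0$, and Lemma \ref{le:cell} applies.

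For necessity, fix $\xi$, and let ${\bf J}(w)=(E_c-E_b)_{c\in\partial K}$ for an experiment $w$. Suppose that $w'$ and $w''$ both end at $\xi$, and let $0\le\eta\le1$. Since ${\bf J}$ is quadratic,
\begin{multline*}
\eta{\bf J}(w')+(1-\eta){\bf J}(w'')={\bf J}\big(\eta w'+(1-\eta)w''\big)\\
+{\bf J}\big(\sqrt{\eta(1-\eta)}\,(w'-w'')\big).
\end{multline*}
The first experiment on the right ends at $\xi$, and the second is a loop that can be prepended to it. Hence the values of ${\bf J}$ on experiments ending at $\xi$ form a convex set. By (\ref{eq:cell}) and separation, some probability vector $\lambda$ has $\lambda^\top{\bf J}\ge0$ on these experiments.

The form $\lambda^\top{\bf J}$ is also nonnegative on loops. Otherwise, prepending a large multiple of a negative loop would contradict the last inequality. Lemma \ref{le:store} now provides $P$, with $\xi^\top P\xi\ge0$.
\end{proof}

The difference between Theorems \ref{th:siso} and \ref{th:mimo} cannot be removed.

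\begin{theorem}\label{th:hard}
Deciding propagation stability from rational data $(A,B,C,[a_{ij}])$ is coNP-hard, even when $\Gamma$ is acyclic and the network state matrix is Hurwitz. Moreover, there is a propagation stable MIMO network with a cell at which (E) fails for every $\lambda$.
\end{theorem}

\begin{proof}
Let $V$ be a rational $p\times q$ matrix with $q\ge2$, and put
\[
\mu=\max\{|Va|:a\in[-1,1]^q\}\ge\|V\|.
\]
Let $\epsilon$ be rational, with $0<\epsilon\le1/q$ and $\|V\|\le1/\epsilon$. We build a network whose propagation stability depends on a single gain, which approximates $\mu$ when $\mu\le2$.

{\em Subsystem.} Put $r=q+2$, $M=r+2$, $\rho=\epsilon^2/2$, and
\[
f(z)=\frac1{1+\epsilon z},\qquad\theta(z)=\frac{z-1}{z+1}.
\]
With $e_\ell$ the standard basis vectors of $\mathbb R^q$, define $R_0=I$, $R_r=V/2$, and
\[
R_\ell=\begin{bmatrix}e_\ell^\top\\ \epsilon I\end{bmatrix}\ (1\le\ell\le q),\qquad
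R_{q+1}=\begin{bmatrix}\epsilon^{-1}\theta I\\ \epsilon I\end{bmatrix}.
\]
For $\ell<r$, the matrix $R_\ell$ has a constant left inverse $S_\ell$, namely $S_0=I$ and otherwise $S_\ell=[0\ \ \epsilon^{-1}I]$.

Divide the subsystem's channels into levels $-1,0,\dots,r+1$ of compatible dimensions. Let $h$ be the square transfer matrix whose only nonzero blocks $h_\ell$ map level $\ell-1$ to level $\ell$, where $h_0=fI_q$, $h_{r+1}=fI_p$, and
\[
h_\ell=\rho fR_\ell S_{\ell-1}\quad(1\le\ell\le r).
\]
Since $\|R_\ell\|_\infty\le2/\epsilon$, the matrix $h$ is a strictly proper contraction. Also $h^{r+3}=0$, and $h_\ell\cdots h_1=\rho^\ell f^\ell R_\ell$ for $1\le\ell\le r$.

Realize each block with a Hurwitz state matrix. This gives a realization $(A_h,B,C)$ of $h$ in which $A_h$ is block diagonal and $BC$ is strictly block triangular. Take $A=A_h+BC$. Then $A-kBC$ is Hurwitz for every $k$. A vertex of in-degree $k$ maps $\sum_ja_{ij}y_j+w_i$ to $y_i$ through
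\[
W_k=h\big(I+(k-1)h\big)^{-1}.
\]
In particular $W_1=h$, and the finite Neumann series gives $\|W_2\|_\infty\le M$.

{\em Graph.} From a root $o$, draw paths that share no other vertex: one short path of each length $\ell=1,\dots,r-1$, and $2M$ long paths of length $r$. All their edges have weight one, except that the first edge of the short path of length $\ell$ has weight $\rho^{r-\ell}$. The head of that edge also receives weight $1-\rho^{r-\ell}$ from a new vertex with no other edges. Finally, a sink $b$ receives weight $\epsilon/(M(r-1))$ from the end of each short path, and weight $(2-\epsilon/M)/(2M)$ from the end of each long path.

The graph is acyclic, so the network state matrix is Hurwitz and all cells are single vertices. Each path vertex has in-degree one, and satisfies (\ref{eq:cell}) because $h$ is a contraction. The sink has in-degree two, and each of its incoming weights is at most $1/M$. A source other than $o$ reaches at most one in-neighbor of $b$, so (\ref{eq:cell}) then holds at $b$ as well.

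For the source $o$, let $Y$ be the largest value of $\|y_c\|_T$ over the path ends $c$. Let $\gamma$ be the least constant such that $\|y_b\|_T\le\gamma Y$ for all $w$ and $T$. By Lemma \ref{le:cell}, the network is propagation stable exactly when $\gamma\le1$. We claim that
\begin{equation}
\min\{\mu,2\}-(2q+11)\epsilon\le\gamma\le(1+\epsilon)\mu+\epsilon. \label{eq:gamma}
\end{equation}

{\em Upper bound.} The signal $y_o=W_0w$ vanishes at level $-1$. Let $v$ be its level-$0$ component, and put $u=\rho^rf^{r+1}v$. The output at the end of a path of length $\ell\le r$ is $\rho^{r-\ell}h^\ell y_o$. Its level-$\ell$ component is $\rho^rf^\ell R_\ell v$. As $f$ is a contraction, $\|R_\ell u\|_T\le Y$. Hence
\begin{equation}
\|u_\ell\|_T\le Y\ \ (1\le\ell\le q),\qquad\|\theta u\|_T\le\epsilon Y. \label{eq:tests}
\end{equation}
Furthermore $W_2h^ry_o=h^{r+1}y_o$, and this signal equals $Vu/2$ at level $r+1$ and zero elsewhere. The short paths have total weight $\epsilon/M$ at the sink, so
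\begin{equation}
\Big|\,\|y_b\|_T-\big(1-\tfrac{\epsilon}{2M}\big)\|Vu\|_T\Big|\le\epsilon Y. \label{eq:sink}
\end{equation}
Let $\psi(t)=\sqrt2e^{t-T}$, a unit vector in $L^2(-\infty,T]$, and let $a=\int_0^Tu\psi\,dt$. By (\ref{eq:tests}), $|a_\ell|\le Y$. If $\dot\sigma=u-\sigma$ and $\sigma(0)=0$, then $\theta u=u-2\sigma$ and $a=\sqrt2\sigma(T)$. Integrating $|u-2\sigma|^2=|u|^2-2\frac{d}{dt}|\sigma|^2$ gives
\[
\|\theta u\|_T^2=\|u\|_T^2-|a|^2=\|u-a\psi\|^2_{L^2(-\infty,T]}.
\]
Therefore $\|Vu\|_T\le|Va|+\|V\|\epsilon Y\le(1+\epsilon)\mu Y$. With (\ref{eq:sink}), this proves the upper bound.

{\em Lower bound.} Given $a\in\mathbb R^q$, let $\bar w$ equal $(1+\epsilon)\rho^{-r}a$ at level $-1$ and zero elsewhere. Apply $w(t)=e^t(I-h(1))\bar w$. Up to decaying terms, $y_o$ is $\rho^{-r}ae^t$ at level $0$ and zero elsewhere. Divide all norms by $\|e^t\|_T$ and let $T\to\infty$. The norm at the end of a path of length $\ell$, and the norm of $Vu$, tend respectively to
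\begin{equation}
(1+\epsilon)^{-\ell}|R_\ell(1)a|\quad\text{and}\quad(1+\epsilon)^{-r-1}|Va|. \label{eq:limits}
\end{equation}
Choose $a\in[-1,1]^q$ attaining $\mu$. Since $\theta(1)=0$, we have $|R_\ell(1)a|\le\sqrt{1+q\epsilon^2}\le1+\epsilon$ for $1\le\ell<r$, while $|R_ra|=\mu/2$. Then (\ref{eq:sink}) gives $\gamma+\epsilon\ge(1-\epsilon)^{q+5}\min\{\mu,2\}$, which completes (\ref{eq:gamma}).

{\em Reduction.} It is NP-complete to decide whether a simple graph with $q$ vertices and $p$ edges has a cut of size at least $\tau$, where $1\le\tau\le p$ \cite{gjs}. Let $D$ be its signed edge--vertex incidence matrix. Find by bisection a rational $\kappa>0$ with
\[
\tau-\tfrac23\le\frac1{4\kappa^2}\le\tau-\tfrac13 .
\]
Take $V=\kappa D$ and $\epsilon=1/(100pq)$. Then $\mu^2$ is $4\kappa^2$ times the maximum cut size, so $\|V\|\le\sqrt{3p}\le1/\epsilon$. If a cut of size at least $\tau$ exists, then $\mu\ge1+1/(7p)$, and (\ref{eq:gamma}) gives $\gamma>1$. Otherwise $\mu\le1-1/(6p)$, and $\gamma<1$. The network can be written down in polynomial time, so hardness follows.

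{\em Failure of (E).} We use the familiar gap between the maximum cut of a triangle and its vector relaxation. Let $D$ be the incidence matrix of a triangle, and $V=0.35D$. Then $\mu^2=0.98$, so the network is propagation stable for small $\epsilon$. Use (\ref{eq:limits}) for the two vectors $a'_\ell=\cos(2\pi\ell/3)$ and $a''_\ell=\sin(2\pi\ell/3)$, and add the limiting normalized energies. At each path end the sum is at most $1+3\epsilon^2$. At $b$, by (\ref{eq:sink}), it tends to $|Va'|^2+|Va''|^2=1.1025$ as $\epsilon\to0$. For small $\epsilon$, no $\lambda$ can satisfy (E) for both inputs.
\end{proof}

The construction uses many channels. We do not determine whether fixed weights suffice when $m=2$, or whether hardness persists for a fixed $m$.

\subsection{SISO Case: A Subsystem-Based Criterion}

The exact test involves the whole network. We next construct factorizations of type (F) explicitly when the weights are {\em reversible}, meaning that $\pi_ia_{ij}=\pi_ja_{ji}$ for some positive numbers $\pi_i$. Undirected graphs are the case $\pi_i=1$.

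Let $\Gamma$ be connected, and fix $s$. For $i\ne s$, let ${\cal D}_i$ be the set of vertices of $\Gamma-i$ outside the component containing $s$, and put
\[
\beta_i=\sum_{j\notin{\cal D}_i,\,j\ne i}a_{ij}>0,\qquad k=\max_ik_i .
\]
Thus $\beta_i$ counts only the edges on the source's side of $i$. Let $\beta_*$ be the largest $\beta_i$ over all $s$ and $i\ne s$. On a tree, $\beta_*$ is the largest edge weight, whatever the degrees are.

\begin{theorem}\label{th:rev}
Let the subsystem be SISO, and let $\Gamma$ be connected and reversible. Fix $s$, and let $\max_{i\ne s}\beta_i\le\beta\le k$. If
\begin{equation}
\frac{\beta W}{1+tW}\ \text{ is a contraction for all }t\in[\beta,2k-\beta], \label{eq:stadium}
\end{equation}
then $s$ is attenuated. In particular, such a network is propagation stable if it is synchronizing and (\ref{eq:stadium}) holds with $\beta=\beta_*$.
\end{theorem}

\begin{proof}
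The case $W=0$ is trivial, so let $\phi=1/W$. We have $G_i=[(\phi I+L)^{-1}]_{is}$. This entry is a rational function of $\phi$ that is positive for $\phi>0$. Since $\phi$ is not constant, $G_i$ is not identically zero. For $i\ne s$, the model gives
\begin{equation}
(\phi+\beta_i+Z_i)G_i=\sum_{j\notin{\cal D}_i,\,j\ne i}a_{ij}G_j, \label{eq:kron}
\end{equation}
where $Z_i=\sum_{j\in{\cal D}_i}a_{ij}(1-G_j/G_i)$. This is the Kron reduction of ${\cal D}_i$ onto $i$.

Evaluate all functions at a point of the open right half plane that is not a zero or pole of $W$ or of any $G_i$. We prove that
\begin{equation}
|\phi+\beta_i+Z_i|\ge\beta_i \label{eq:claim}
\end{equation}
by induction on the distance of $i$ from $s$, starting with the farthest vertices.

Every $j\in{\cal D}_i$ is farther from $s$ than $i$. By (\ref{eq:kron}) and the induction hypothesis, $|G_j|$ is at most an average, with positive weights, of values $|G_l|$ with $l\in{\cal D}_i\cup\{i\}$. One of these vertices $l$ is closer to $s$ than $j$. Hence, among the maximizers of $|G_j|$ on ${\cal D}_i\cup\{i\}$, one closest to $s$ must be $i$. Consequently
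\begin{equation}
0\le\mathrm{Re}\,Z_i\le2(k_i-\beta_i). \label{eq:re}
\end{equation}
Next multiply $\phi G_j=\sum_la_{jl}(G_l-G_j)$ by $\pi_j\overline{G_j}$, sum over $j\in{\cal D}_i$, and take imaginary parts. As in the power balance of a reciprocal circuit, the internal edges cancel, leaving
\[
\pi_i|G_i|^2\,\mathrm{Im}\,Z_i=\mathrm{Im}\,\phi\sum_{j\in{\cal D}_i}\pi_j|G_j|^2 .
\]
Thus $\mathrm{Im}\,Z_i$ is a nonnegative multiple of $\mathrm{Im}\,\phi$. It follows that $|\phi+\beta_i+Z_i|\ge|\phi+t_i|$, where $t_i=\beta_i+\mathrm{Re}\,Z_i$.

By (\ref{eq:re}), the interval $[t_i-\beta_i,t_i+\beta_i]$ lies in $[0,2k]$. So some $t\in[\beta,2k-\beta]$ has $|t-t_i|\le\beta-\beta_i$. Since $|\phi+t|\ge\beta$ by (\ref{eq:stadium}), we obtain (\ref{eq:claim}).

Only finitely many points were excluded, so the rational function $\beta_i/(\phi+\beta_i+Z_i)$ is a contraction. By (\ref{eq:kron}) and convexity,
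\[
E_i(T)\le\sum_{j\notin{\cal D}_i,\,j\ne i}\frac{a_{ij}}{\beta_i}E_j(T).
\]
This average includes a vertex closer to $s$ than $i$. Hence, among the energy maximizers on ${\cal V}_B\cup{\cal V}_C$, one closest to $s$ must lie in ${\cal V}_C$. This is (\ref{eq:cut}).
\end{proof}

The criterion of \cite{roy} requires the values of $-1/W$ on the right half plane to avoid the open disc with diameter $[0,2k]$. Condition (\ref{eq:stadium}) excludes only the points at distance less than $\beta$ from the segment $[\beta,2k-\beta]$. This region lies inside the disc, and its height is $2\beta$ rather than $2k$. The two criteria agree when $\beta=k$.

\section{Example}

Consider the planar subsystem $W(z)=1/(z^2+dz)$ with damping $d>0$, which describes swing dynamics and mass--spring networks. On a connected undirected graph the network is synchronizing for every $d$. The condition obtained in \cite{roy} is $d^2\ge2k$.

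Recall that a connected graph of diameter $\delta$ is {\em distance-regular} if any vertex at distance $\ell$ from any vertex $s$ has $c_\ell$ neighbors at distance $\ell-1$ from $s$ and $b_\ell$ neighbors at distance $\ell+1$, where these numbers depend only on $\ell$. They satisfy $1=c_1\le\dots\le c_\delta$ \cite[Sec.~4.1]{bcn}.

\begin{corollary}
Consider planar subsystems on a connected undirected graph with $N\ge2$.
\begin{enumerate}
\item The network is propagation stable if $d^2\ge2\beta_*$.
\item On a tree with all weights equal to $g$, it is propagation stable if and only if $d^2\ge2g$.
\item On a distance-regular graph with all weights equal to $g$, it is propagation stable if and only if $d^2\ge2gc_\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $t\ge\beta>0$, the function $\beta W/(1+tW)=\beta/(z^2+dz+t)$ is stable. If $d^2\ge2\beta$, then
\[
(t-\omega^2)^2+d^2\omega^2\ge(t-\omega^2-\beta)^2+2\beta t-\beta^2\ge\beta^2 .
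\]
So (\ref{eq:stadium}) holds for every $k\ge\beta$. This proves 1), and sufficiency in 2).

In 3), the response at a vertex depends only on its distance $\ell$ from the source. The responses obey (\ref{eq:model}) on the path $0,\dots,\delta$, with $a_{\ell,\ell-1}=gc_\ell$ and $a_{\ell,\ell+1}=gb_\ell$. This path is reversible, and $\beta_\ell=gc_\ell\le gc_\delta$ for the source $0$. If $d^2\ge2gc_\delta$, Theorem \ref{th:rev} shows that the energy is nonincreasing in $\ell$. A shortest path from $s$ to a vertex of ${\cal V}_B$ meets ${\cal V}_C$, so (\ref{eq:cut}) follows.

For necessity in 2), let $b$ be a leaf, let $c=s$ be its neighbor, and put $\kappa=g$. In 3), let $b$ and $c$ be at distances $\delta$ and $\delta-1$ from $s$, and put $\kappa=gc_\delta$. The vertices at distance $\delta-1$ form a separating cutset with a common response. In both cases, propagation stability forces $E_b(T)\le E_c(T)$ for all $w$ and $T$, and
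\[
G_b=\frac{\kappa}{z^2+dz+\kappa}\,G_c,\qquad G_c\ne0 .
\]
By Lemma \ref{le:equiv}, the displayed factor is a contraction. Hence $\omega^4+(d^2-2\kappa)\omega^2\ge0$ for all $\omega$, which gives $d^2\ge2\kappa$.
\end{proof}

On a star or a complete graph, the exact threshold is therefore $d=\sqrt{2g}$ for every $N$, whereas the criterion of \cite{roy} requires $d\ge\sqrt{2g(N-1)}$. On a ring, the threshold is $\sqrt{2g}$ when $N$ is odd and $2\sqrt g$ when $N$ is even. Long rings of the two parities have the same neighborhoods of any fixed radius. Thus no criterion that inspects only such neighborhoods can be exact, and the use of network-wide data in Theorem \ref{th:siso} is unavoidable.

\end{document}
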